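# Statistical and Computational Thresholds for Identifying Group Additive Structure with Groups of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The group additive model writes a regression function as a sum of functions of disjoint groups of predictors. The finest valid grouping is the intrinsic group additive structure of Pan and Zhu. In this paper, we determine how much signal is needed to identify this structure from a random sample with independent predictors. The groups may have any size, and every individual interaction may be too weak to detect. We show that, up to logarithmic factors, identifying the entire structure is no harder than testing one split of one group specified in advance. We also give a polynomial-time kernel algorithm that attains the same threshold when the group sizes are proportional to the number $p$ of predictors. For smaller groups its threshold is higher, and for pairwise interactions this is unavoidable under the planted partition conjecture. With dense interactions of order $d$, the structure is recovered exactly from about $p^{(d+1)/2}$ observations, although nontrivial prediction needs order $p^d$.

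## 1 Introduction

Nonparametric regression estimates $f(\boldsymbol X)=\mathbb E[Y|\boldsymbol X]$ without a parametric model, at a cost that grows quickly with the number $p$ of predictors. The additive model avoids this cost [17], but it excludes all interactions. The group additive model partitions the predictors and allows arbitrary interactions inside each group.

Pan and Zhu [14] defined the *intrinsic group additive structure* $G^*$ as the finest partition over which $f$ is additive. They proposed a penalized kernel method for identifying it and studied its consistency for fixed $p$. Two questions remain. First, how much data does identification need when $p$ and the groups are large? Second, can it be done efficiently? Their exhaustive search visits every partition, and their stepwise search succeeds in only one of 100 runs on one of their six-variable models.

Related theory does not answer these questions. Results on component selection, such as [4] and [19], require every component to be detectable on its own. [7] obtains rates for estimating $f$ under an unknown structure. [13] groups variables by thresholding pairwise interaction indices. [2] and [5] allow large groups, but they need queries to the function or to its cut values. In a random sample, a large group may be held together by many interactions, none of which is visible.

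To answer the first question, let $\Delta(S)$ be the excess risk caused by wrongly separating a set $S$ from its group $U$, where $|S|\le|U|/2$. Suppose for now that interactions have order at most $d$ and use $\alpha$ basis functions per variable. We prove that, up to logarithmic factors, the threshold for identifying $G^*$ is

$$n\,\Delta(S)\ \gtrsim\ \sqrt{\alpha^d\,|S|\,|U|^{d-1}}\qquad\text{for all }S\text{ and }U. \tag{1}$$

The right side is already necessary for testing one split when $S$ and $U$ are known. Thus the search over exponentially many splits costs only logarithmic factors.

To answer the second question, we give a polynomial-time algorithm. It attains (1) for every fixed $d$ when $|U|\asymp p$. For pairwise interactions and all group sizes, its threshold is

$$n\,\Delta(S)\ \gtrsim\ \alpha\min\{|U|,\sqrt{p|S|}\}. \tag{2}$$

We show that improving (2) by a power of $p$ would refute the planted partition conjecture. Both upper bounds are special cases of theorems for arbitrary square integrable $f$.

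Our problem is related to community detection. When all groups have equal size and all pairs within a group interact equally, (1) and (2) reduce to the two thresholds of [6]. Guarantees such as those in [1], [6] and [15] require the expected affinities within a community to exceed those between communities. Here most affinities within a group may be zero, and only cut values are constrained.

Several of our tools are borrowed. These include centered ANOVA kernels [8], Borůvka-type merging, medians of means, Lindeberg replacement, walk statistics [9], peeling [1] and rejection kernels [3]. The square-root gain of quadratic statistics over estimation is also known ([10], [11]). The main new ingredient is a sign test on products of independent noisy matrices. It certifies that two sets of variables belong to the same group, with no assumption on spectral gaps.

Section 2 describes the method and Section 3 states the results. Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

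## 2 Method

### 2.1 Group Additive Structures and Their Splits

We observe $n$ independent copies of $(\boldsymbol X,Y)$, where $\mathbb EY^2<\infty$ and the coordinates $X_1,\dots,X_p$ are independent, $p\ge2$. Norms and inner products of functions are those of $L^2(P_{\boldsymbol X})$. For matrices, $\langle A,B\rangle=\sum A_{ab}B_{ab}$. We write $C$ for absolute constants that may change between lines.

Let $f=\sum_{w\subseteq[p]}f_w$ be the orthogonal Hoeffding (functional ANOVA) decomposition. The function $f$ is additive over a partition exactly when each $w$ with $f_w\ne0$ lies inside a block. Hence $G^*$ consists of the connected components of the hypergraph $\{w:f_w\neq0\}$. The word *group* will always mean a block of $G^*$.

**Definition 1.** *A **split** of a group $U$ is a set $S\subset U$ with $0<|S|\le|U|/2$. Its **cost** is*
$$\Delta(S)=\sum_{w:\ w\cap S\neq\emptyset,\ w\cap(U\setminus S)\neq\emptyset}\|f_w\|^2 .$$

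This is the squared distance from $f$ to the model in which $U$ is replaced by $S$ and $U\setminus S$.

### 2.2 Kernel Measure of a Split

For each $j$, take a symmetric kernel $k_j$ whose integral operator has spectrum in $[0,1]$. Assume that for some $\alpha\ge1$ and all $x$,

$$\mathbb E\,k_j(x,X_j)=0,\qquad \mathbb E\,k_j(x,X_j)^2\le\alpha .$$

Let $k_w=\prod_{j\in w}k_j$, let $K_w$ be its integral operator, and put $e_w=\langle f,K_wf\rangle$. Then $\|K_wf\|^2\le e_w\le\|f_w\|^2$.

**Definition 2.** *For disjoint $S,S'\subseteq V\subseteq[p]$, let $\gamma_V=(\alpha|V|)^{-1/2}$ and*
$$I_V(S,S')=\sum_{w\subseteq V}|w\cap S|\,|w\cap S'|\,\gamma_V^{|w|-2}\,e_w .$$

Two choices of kernel are useful.

*Projection kernels.* Let $\boldsymbol X$ be uniform on $[0,1]^p$ and let $\alpha$ be even. Let $\phi_1,\dots,\phi_\alpha$ be the functions $\sqrt2\cos(2\pi lx)$ and $\sqrt2\sin(2\pi lx)$ for $1\le l\le\alpha/2$. Take $k_j(x,x')=\sum_l\phi_l(x)\phi_l(x')$. Let $\Pi_{d,\alpha}$ be the span of products of at most $d$ of these functions in distinct variables. For $f\in\Pi_{d,\alpha}$ and $V\supseteq U$,

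$$I_V(S,U\setminus S)\ge(\alpha|V|)^{1-d/2}\Delta(S),\qquad\text{with equality if }d=2. \tag{3}$$

*Gaussian kernels with unknown marginals.* For real predictors, use half of the sample to attach an independent copy $\boldsymbol X^\circ$ to each remaining observation. Regard $(X_j,X_j^\circ)$ as the $j$-th predictor. If $\chi$ is the feature map of the Gaussian kernel, then
$$k_j=\tfrac12\langle\chi(x)-\chi(x^\circ),\ \chi(x')-\chi(x'^\circ)\rangle$$
satisfies our assumptions with $\alpha=1$. Here $e_w=2^{-|w|}\|\mathbb E[f_w\otimes_{j\in w}\chi(X_j)]\|^2$. This is positive whenever $f_w\neq0$, because the Gaussian embedding is injective on finite signed measures.

We also fix a truncation level $\sigma>0$ such that

$$\mathbb E\big[Y^2\mathbf 1\{|Y|>\sigma\}\big]\le\sigma^2/n, \tag{4}$$

and put $\tilde Y=Y\mathbf 1\{|Y|\le\sigma\}$. In particular $\|f\|^2\le2\sigma^2$. Every square integrable $Y$ admits a choice $\sigma=o(\sqrt n)$, and sub-exponential $Y$ admits $\sigma=O(\log n)$.

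### 2.3 Identification of the Unknown Structure

#### 2.3.1 Estimating Interactions between Nodes

For coefficients $c=(c_w)$, write $e(c)=\sum_wc_we_w$. From a *pilot* sample and an independent *test* sample, form

$$g_w=\operatorname*{avg}_{\rm pilot}\tilde Yk_w(\boldsymbol X,\cdot),\qquad e'(c)=\sum_wc_w\langle f,g_w\rangle,\qquad \hat e(c)=\operatorname*{avg}_{\rm test}\tilde Y\sum_wc_wg_w(\boldsymbol X).$$

The statistic $\hat e(c)$ estimates $e(c)$. Given the pilot, it estimates $e'(c)$.

Our algorithms maintain a partition of $[p]$, whose blocks we call *nodes*. Let $V$ be a union of nodes. For distinct nodes $a,b\subseteq V$, define

$$B^V_{ab}=\frac{I_V(a,b)}{\sqrt{|a||b|}},\qquad B^V_{aa}=0,\qquad z^V_b=\sqrt{\frac{|b|}{|V|}} .$$

Then $z^V$ is a unit vector, and

$$(B^Vz^V)_a=\frac{I_V(a,V\setminus a)}{\sqrt{|a||V|}}. \tag{5}$$

Definition 2 expresses each entry as $B^V_{ab}=e(c^{ab})$ with known coefficients. Replacing $e$ by $e'$ or $\hat e$ defines the matrices $B'^V$ and $\hat B^V$. Since $g_w$ lies in the Hoeffding space of $w$, we have $B'^V_{ab}=0$ whenever $a$ and $b$ are contained in different groups.

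To *screen* $e(c)$ at scale $\beta\ge1$, we compute independent copies of $\hat e(c)$, each with its own pilot and test samples of a common size $n'$. The screen *fires* if their median exceeds $C_1\sigma^2\beta/n'$.

#### 2.3.2 Linking Nodes by Signs of Matrix Products

Fix an error probability $\eta\in(0,1/2]$ and set

$$L=\Big\lceil\log_2\frac{2p}\eta\Big\rceil,\quad J=C_2L,\quad N=\Big\lfloor\frac n{C_0L^5}\Big\rfloor,\quad \nu=\frac{\sigma^2\alpha}N,\quad \tau=C_3\sqrt L\,\nu,\quad \Lambda=C_4L^3\nu .$$

The constants are large absolute integers, chosen in the order $C_1,C_2,C_3,C_4,C_0$. We assume $N\ge1$, so that

$$\Lambda\le CL^8\sigma^2\alpha/n .$$

Let $R$ and $T$ be sets of nodes, possibly overlapping, and suppose we have independent copies of a matrix $\hat H\in\mathbb R^{R\times T}$. To each copy we add independent noise and obtain $Z=\hat H+\rho\Gamma$, where $\rho=20L\tau$ and $\Gamma$ has independent standard normal entries. A statistic *wins its vote* if, among $J$ independent replicates, at least three quarters are positive or at least three quarters are negative.

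**Procedure Link$(R,T)$**

1. Link distinct nodes $a\in R$ and $b\in T$ if $Z_{ab}$ wins its vote. Delete each such row $a$.
2. Repeat $2L^2$ times, with fresh copies restricted to the remaining rows: form
$$Q=Z_1Z_2^\top Z_3Z_4^\top\cdots Z_{2L-1}Z_{2L}^\top,$$
link distinct rows $a,b$ if $Q_{ab}$ wins its vote, and delete all rows so linked.

### 2.4 Estimation

Divide the sample into batches of size $N$. Both algorithms start from singleton nodes and run for $100L$ rounds. In each round, Link receives copies of a submatrix of $\hat B^V$ computed from one common pilot batch and separate test batches. Different calls to Link in the same round share these batches. All other steps use fresh batches. In total $O(L^5)$ batches are used.

The first algorithm searches for the places where Link should be applied. A *configuration of size $j$* consists of disjoint sets $T_1,T_2,\dots$ of at least two nodes each, with $j$ nodes in all, together with a set $R$ of at least $j/4$ of these nodes. Let $V_i$ be the union of the nodes in $T_i$. For $D\subseteq R$, define the score

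$$s(D)=\sum_i\ \sum_{a\in D\cap T_i}(B'^{V_i}z^{V_i})_a .$$

This has the form $e'(c)$. If $jJ\le N$, cut a test batch into $jJ$ equal parts, discarding the remainder, and let $\hat s(D)$ be the median of the resulting values of $\hat e(c)$. The configuration is *accepted* if $jJ\le N$ and $\hat s(D)\ge\Lambda j/16$ for every $D\subseteq R$ with $|D|\ge j/8$.

**Algorithm 1: Exhaustive Search**

1. For each $w$ with $2\le|w|\le N/J$, screen $e_w$ at scale $\alpha^{|w|/2}$. Use $|w|J$ copies, obtained by cutting two fixed batches into equal parts. If the screen fires, merge the variables of $w$.
2. In each round:
   - Take a pilot batch and a test batch, and find an accepted configuration of largest size.
   - If one exists, run Link$(R\cap T_i,T_i)$ on $\hat B^{V_i}$ for every $i$, and merge linked nodes.
3. Return the final partition $\hat G$.

The second algorithm always takes $V=[p]$, and we omit this superscript.

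**Algorithm 2: Polynomial-Time Merging**

1. In each round:
   - Screen every $B_{ab}$ at scale $\alpha$, with $J$ copies and $n'=N$. Link $a$ and $b$ if the screen fires. Let $R_0$ be the set of nodes with no link.
   - Take a pilot batch. Let $R$ consist of those $a\in R_0$ for which the median of $(\hat Bz)_a$ over $J$ test batches is at least $\Lambda/2$.
   - For $m=1,2,4,\ldots\le p$, run Link$(R,T_m)$ on $\hat B$, where $T_m=\{b:m\le|b|<2m\}$.
   - Merge linked nodes.
2. Return the final partition $\hat G$.

## 3 Theory

We begin with moment bounds for the statistics of Section 2.3.1.

**Proposition 1.** *Let the pilot and test samples have sizes $N_1,N_2\le n$.*

*(a) $\mathbb E\,(e'(c)-e(c))^2\le(2\sigma^2/N_1)\sum_wc_w^2e_w$.*

*(b) $\mathbb E[(\hat e(c)-e'(c))^2\mid{\rm pilot}]\le(2\sigma^2/N_2)\sum_wc_w^2\|g_w\|^2$.*

*(c) For each $w$ and $x\ge1$, with probability at least $1-e^{-x}$, $\ \|g_w\|^2\le C(e_w+x\sigma^2\alpha^{|w|}/N_1)$.*

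*(d) If $c=\sum_{a\ne b}A_{ab}c^{ab}$, so that $e(c)=\langle A,B^V\rangle$, then*
$$\sum_wc_w^2e_w\le9\sum_{a,b}A_{ab}^2B^V_{ab},\qquad\sum_wc_w^2\,|w|\,\alpha^{|w|}\le C\alpha^2\|A\|_F^2 .$$

The next result is the key step. It says that Link finds correct partners for rows until what remains is at the noise level in operator norm. The entries of the noise may be dependent and skewed.

**Proposition 2.** *Suppose each node is contained in a group. Let $H\in\mathbb R^{R\times T}$ satisfy $H_{ab}=0$ whenever $a=b$ or $a,b$ lie in different groups. Suppose that*
$$\mathbb E\langle A,\hat H-H\rangle^2\le\tau^2\|A\|_F^2\qquad\text{for every }A.$$
*Put $u=|R|+|T|$ and $\Lambda_0=350L^{3/2}\tau$. With probability at least $1-6L^2u^2e^{-J/30}$, every link joins nodes of the same group, and the set $R'$ of undeleted rows satisfies $\|H_{R',T}\|_{\rm op}\le\Lambda_0\sqrt u$.*

These propositions yield our two identification theorems. Neither restricts the sizes of the groups, the order of the interactions, or their pattern within a group.

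**Theorem 1.** *With probability at least $1-\eta$, the output of Algorithm 1 refines $G^*$, and it equals $G^*$ provided that every split $S$ of every group $U$ satisfies*
$$I_U(S,U\setminus S)\ge\Lambda\sqrt{|S||U|}. \tag{6}$$

**Theorem 2.** *Algorithm 2 uses $O(n^2p^2+p^3L^6)$ arithmetic operations and kernel evaluations. With probability at least $1-\eta$, its output refines $G^*$, and it equals $G^*$ provided that every split $S$ of every group $U$ satisfies*
$$I_{[p]}(S,U\setminus S)\ge\Lambda\min\{|U|,\sqrt{p|S|}\}. \tag{7}$$

We now show that these conditions are sharp. Call a model *regular* if $\boldsymbol X$ is uniform, $f\in\Pi_{d,\alpha}$, the error is independent centered Gaussian with variance in $[1,2]$, and $\mathbb E\exp(|Y|/C_*)\le C_*$ for a fixed large absolute constant $C_*$. Regular models satisfy (4) with $\sigma=C\log n$. By (3), Theorems 1 and 2 then give (1) and (2), with a factor $CL^8\log^2n$. The algorithms do not need to know $d$.

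**Theorem 3.** *Let $d\ge2$, $2d\le r\le p$, $1\le m\le r/2$ and $n\ge\alpha^{d/2}r^{(d+1)/2}$. Fix disjoint sets $S_0,S_1$ of sizes $m$ and $r-m$. There is a family of regular models with the following properties.*

*(i) Either $S_0$ and $S_1$ are groups, or $S_0\cup S_1$ is a group. All other groups are singletons.*

*(ii) Every split $S$ of every group $U$ has $n\Delta(S)\ge c_d\sqrt{\alpha^d|S||U|^{d-1}}$, where $c_d>0$ depends only on $d$. Every split other than $S_0$ and $S_1$ has $\Delta(S)\ge1/r$.*

*(iii) Every estimator of $G^*$ errs with probability at least $0.4$ on some member of the family.*

In the planted partition problem $\mathrm{PP}(q,k,\varepsilon)$, $q$ vertices are divided into hidden classes of size $k\ge2$. Each pair of vertices carries an independent random sign, with mean $\varepsilon$ within a class and mean zero across classes. The task is to recover the classes. The *planted partition conjecture* says that, for fixed $\delta>0$, no polynomial-time algorithm succeeds with high probability when $\varepsilon\le q^{-\delta}\min\{1,\sqrt q/k\}$. This is a form of the conjecture in [6], and [12] gives low-degree evidence for it.

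**Theorem 4.** *Let $\varepsilon=\zeta\min\{1,\sqrt q/k\}$ with $0<\zeta\le1$. Let $p=qm$ for an integer $m\ge1$, and let $n\ge Cp^2\log p$. A randomized map, with expected running time polynomial in $n$, converts $\mathrm{PP}(q,k,\varepsilon)$ into $n$ observations from a randomly chosen regular model with $d=\alpha=2$, up to total variation $O(p^{-2})$. The groups are the hidden classes, with each vertex replaced by $m$ variables. Every split satisfies*
$$n\Delta(S)\ge\frac{\zeta}{C\log p}\min\{|U|,\sqrt{p|S|}\}.$$

Take $m$ and $n$ polynomial in $q$, and $\zeta=p^{-\delta/2}$. It follows that, under the conjecture, no polynomial-time algorithm has the guarantee of Theorem 2 with the right side of (7) multiplied by $p^{-\delta}$. The parameter $m$ selects the size of the critical splits.

## 4 Examples

In this section, we apply Theorem 2 to two models with uniform design, standard normal errors and $\alpha=2$.

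*Dense interactions.* Fix $d\ge2$ and take two unknown groups of size $p/2\ge2d$. Let
$$f(\boldsymbol x)=D^{-1/2}\sum_w\xi_w\prod_{j\in w}\phi_1(x_j),\qquad D=2\binom{p/2}{d},$$
where $w$ runs over the $d$-subsets of the two groups and the signs $\xi_w=\pm1$ are arbitrary. Then $\Delta(S)\ge c_d|S|/p$, and hypercontractivity allows $\sigma=O_d(\log^{d/2}n)$. By (3) and (7), Algorithm 2 recovers both groups from $p^{(d+1)/2}\operatorname{polylog}(p)$ observations.

On the other hand, flipping one sign changes the law of the data by Kullback–Leibler divergence $2n/D$. If $n=o(p^d)$, the two-point bound for each coefficient shows that the minimax squared error for estimating $f$ is $1-o(1)$. This is the error of predicting zero. The structure is therefore known exactly long before any useful prediction is possible.

*Chained interactions.* Suppose each group is an unknown chain of cells with $h\ge\sqrt p$ variables per cell. Let $f\in\Pi_{2,2}$, and let each pair $w$ in the same cell or in adjacent cells have $\|f_w\|^2\ge b$. If $S$ contains at most half of every cell, then $\Delta(S)\ge b|S|h/2$. Otherwise some cell with a majority in $S$ is adjacent to one without, and $\Delta(S)\ge bh^2/4$. Thus $b\ge4\Lambda\sqrt p/h$ suffices. Up to logarithms, this is $h/\sqrt p$ times smaller than the level $\sigma^2/n$ needed to detect one interaction, even though most pairs in a long chain do not interact.

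## 5 Discussion

For independent predictors, we have determined the statistical threshold for identifying the intrinsic group additive structure, up to logarithmic factors. We have also determined the computational threshold for groups of size proportional to $p$ and, conditionally on a conjecture, for pairwise interactions with groups of any size. The constants and logarithmic factors are not optimized, and we report no numerical experiments.

Two problems are left open. First, the proofs rely on the orthogonality of the Hoeffding decomposition and do not cover unknown dependence among the predictors. Second, for $d\ge3$ and groups much smaller than $p$, we have not determined the polynomial-time threshold in terms of $\Delta$.

# Appendix

## A. Proofs and a Supporting Lemma

We use three standard facts.

- **Medians.** If $J'$ independent estimates each have mean squared error at most $v^2$, their median is within $2v$ of the target with probability at least $1-e^{-J'/8}$. This follows from the Chebyshev and Hoeffding inequalities.
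- **Hanson–Wright [16].** Let the $\xi_i$ be independent, centered and bounded by $\sqrt2$. If $\sum a_{ij}^2\le2$, then $\sum_{i<j}a_{ij}\xi_i\xi_j$ has sub-exponential norm at most $C$.
- **Matrix Chernoff [18].** Let $\Phi\in\mathbb R^{n\times D}$ have independent isotropic rows of squared length at most $b$. Then $P(\|\Phi\|_{\rm op}^2>2n)\le D(e/4)^{n/b}$.

### Proof of Proposition 1

For a fixed function $h$, the average of $n'\le n$ copies of $\tilde Yh(\boldsymbol X)$ has variance at most $\sigma^2\|h\|^2/n'$. By (4) and Cauchy–Schwarz, its mean is within $\sigma\|h\|/\sqrt n$ of $\langle f,h\rangle$. Its mean squared error is therefore at most $2\sigma^2\|h\|^2/n'$.

Taking $h=\sum c_wK_wf$ gives (a), and taking $h=\sum c_wg_w$ gives (b). In both cases the summands lie in distinct Hoeffding spaces and are orthogonal.

For (c), we have $\mathbb Eg_w=K_w\mathbb E[\tilde Y|\boldsymbol X]$, so $\|\mathbb Eg_w\|\le\sqrt{e_w}+\sigma/\sqrt n$. The function $g_w$ is an average of independent terms of norm at most $\sigma\alpha^{|w|/2}$. By the bounded differences inequality, with probability at least $1-e^{-x}$,
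$$\|g_w-\mathbb Eg_w\|\le\sigma\alpha^{|w|/2}(1+\sqrt{2x})/\sqrt{N_1}.$$

For (d), write $\gamma=\gamma_V$. Since $\sum_{a\ne b}|w\cap a||w\cap b|\le|w|^2$, Cauchy–Schwarz gives, for $w\subseteq V$,
$$c_w^2\le|w|^2\gamma^{2(|w|-2)}\sum_{a\ne b}A_{ab}^2\frac{|w\cap a||w\cap b|}{|a||b|}.$$
As $\gamma^2\le1/2$, we have $|w|^2\gamma^{|w|-2}\le9$, which proves the first inequality. For the second, fix $i\in a$ and $j\in b$. Since $|V|\gamma^2\alpha=1$,
$$\sum_{\{i,j\}\subseteq w\subseteq V}|w|^3\gamma^{2(|w|-2)}\alpha^{|w|}\le\alpha^2\sum_{l\ge0}\frac{(l+2)^3}{l!}\le C\alpha^2 .$$
Average this over $(i,j)\in a\times b$ and sum over $a,b$. $\square$

### Proof of Proposition 2

*Step 1: comparison with Gaussian noise.* The *Gaussian version* of a statistic is obtained by replacing each $\hat H$ with $H$. Given all factors except one, the statistic has the form $\langle A,\hat H+\rho\Gamma\rangle$, with $A$ independent of that factor.

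If $A=0$, replacement changes nothing. Otherwise $\rho\langle A,\Gamma\rangle$ has density at most $(\sqrt{2\pi}\rho\|A\|_F)^{-1}$. Replacing this copy of $\hat H$ therefore changes the probability of either sign by at most
$$\frac{\mathbb E|\langle A,\hat H-H\rangle|}{\sqrt{2\pi}\,\rho\|A\|_F}\le\frac{\tau}{\sqrt{2\pi}\,\rho}.$$
There are at most $2L$ factors, so the total change is at most $0.04$.

*Step 2: the votes.* Let $a$ and $b$ lie in different groups. In every factor, negate the rows and the columns that belong to the group of $a$. This preserves $H$ and the law of $\Gamma$, and it negates $Z_{ab}$ and $Q_{ab}$. The Gaussian versions are thus symmetric about zero. For the actual statistic, each sign has probability at most $0.54$.

Suppose instead that the mean of the Gaussian version exceeds four standard deviations in absolute value. By Chebyshev's inequality and Step 1, one sign has probability at least $0.89$.

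In either case, Hoeffding's inequality bounds the probability of the wrong outcome by $2e^{-J/30}$, conditionally on the earlier stages. There are at most $3L^2u^2$ votes. Outside an event of the stated probability, no pair from different groups wins, and every pair exceeding four standard deviations wins. We assume this from now on. In particular, all rows that survive the first step of Link have $|H_{ab}|\le4\rho$ for every $b$.

*Step 3: each repetition halves a trace.* Restrict $H$ to the current rows. Put
$$M=HH^\top,\qquad\Psi=\operatorname{tr}M^{2L}=\lambda^{4L}.$$
Then $\|H\|_{\rm op}\le\lambda$. If $\lambda^2\le300L\rho^2u$, the required bound holds, and further deletions preserve it. Suppose therefore that $\lambda^2>300L\rho^2u$. Note that $u\le2p\le2^L$.

The Gaussian version of $Q$ has mean $M^L$. Expand it according to the set of positions at which $\rho\Gamma$ is chosen. Terms belonging to different sets are orthogonal in $L^2$.

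A term with $j$ noise factors contains $j+1$ alternating products of $H$ and $H^\top$, possibly empty, whose lengths sum to $2L-j$. By Hölder's inequality for the singular values, a product of length $l$ has squared Frobenius norm at most $u^{1-l/(2L)}\lambda^{2l}$. This also covers the identity matrix when $l=0$. Using $\mathbb E\|A\Gamma A'\|_F^2=\|A\|_F^2\|A'\|_F^2$ repeatedly, the expected squared norm of the term is at most
$$\rho^{2j}u^{j+j/(2L)}\lambda^{4L-2j}\le\Psi\,(2\rho^2u/\lambda^2)^j .$$
Consequently, for the Gaussian version,
$$\sum_{a,b}\operatorname{Var}Q_{ab}\le\Psi\big[(1+2\rho^2u/\lambda^2)^{2L}-1\big]\le\Psi(e^{4/300}-1)\le\Psi/64 .$$

The diagonal of $M^L$ is also small. We have $M_{aa}\le16\rho^2u$ and, by Cauchy–Schwarz, $(M^L)_{aa}^2\le M_{aa}(M^{2L-1})_{aa}$. Hence
$$\sum_a(M^L)_{aa}^2\le16\rho^2u\operatorname{tr}M^{2L-1}\le32\rho^2u\,\Psi/\lambda^2\le\Psi/4 .$$

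Let $R''$ be the set of rows that survive this repetition. Distinct $a,b\in R''$ did not win their vote, so $(M^L)_{ab}^2\le16\operatorname{Var}Q_{ab}$. The last two displays give
$$\|(M^L)_{R'',R''}\|_F^2\le\Psi/2 .$$
Jensen's inequality gives $\langle v,Mv\rangle^L\le\langle v,M^Lv\rangle$ for unit vectors $v$. By the min–max principle, the $L$-th power of each eigenvalue of $M_{R'',R''}$ is at most the corresponding eigenvalue of $(M^L)_{R'',R''}$. The new value of $\Psi$ is therefore at most $\Psi/2$.

Before the first repetition, $\lambda^2\le\|H\|_F^2\le16\rho^2u^2$. After $2L^2$ halvings of $\Psi$ we would have $\lambda^2\le16\rho^2u^22^{-L}\le16\rho^2u$. The required bound thus holds by the end of the procedure. $\square$

### Proof of Theorems 1 and 2

*Exceptional events.* We exclude failures of the screens (Lemma 1 below), of the median estimates, and of the calls to Link. For the common pilot of each round, we also exclude failure of Proposition 1(c) for any nonempty $w$, with $x=|w|J$.

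There are at most $p^j$ sets $w$ of size $j$. There are at most $(6p)^j$ pairs consisting of a configuration of size $j$ and a set $D$: list the nodes, mark where each $T_i$ ends, and mark membership in $R$ and $D$. Each corresponding event has probability at most $e^{-jJ/8}$. The remaining events have total probability at most $2^{CL}e^{-J/30}$. For large $C_2$, all of these probabilities sum to at most $\eta/2$.

These bounds are applied conditionally on the past, up to the first failure. We show by induction that, without a failure, every node is contained in a group.

*The noise bound.* We claim that, given the pilot, a test sample of size $N_2$ satisfies

$$\mathbb E\langle A,\hat B^V-B'^V\rangle^2\le(N/N_2)\,\tau^2\|A\|_F^2 . \tag{8}$$

In Algorithm 1 the claim is for all $V$ and $A$. In Algorithm 2 it is for $V=[p]$ and $A$ supported on the rows $R_0$. By Proposition 1(b)–(d), the left side is at most
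$$\frac{C\sigma^2}{N_2}\Big(\sum_wc_w^2e_w+\frac{J\sigma^2\alpha^2}N\|A\|_F^2\Big).$$
It suffices to bound the first term in parentheses by a constant times the second.

In Algorithm 1, $c_w\ne0$ only if $w$ meets two nodes, so the screen for $w$ did not fire. Lemma 1 gives $e_w\le C|w|J\sigma^2\alpha^{|w|}/N$. If $|w|>N/J$, so that $w$ was not screened, the same bound follows from $e_w\le2\sigma^2$. Now use the second inequality of Proposition 1(d). In Algorithm 2, Lemma 1 gives $B_{ab}\le4C_1\nu$ for all $a\in R_0$, and we use the first inequality. This proves (8) for large $C_3$.

For a sum over disjoint sets $V_i$, the coefficient vectors have disjoint supports. The same argument then gives (8) with $\sum_i\|A_i\|_F^2$ on the right.

By (8), Proposition 2 applies with $H$ a submatrix of $B'^V$. A screen fires only for a positive target. All merges are therefore within groups, which completes the induction and proves that $\hat G$ refines $G^*$.

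*Measuring progress.* Call a node *unfinished* if it is not a whole group. Let $q$ be the number of unfinished nodes at the start of a round. In a group $U$ with $q_U\ge2$ nodes, call the $\lfloor q_U/2\rfloor$ smallest nodes *small*. There are at least $q/3$ small nodes. Each small node $a\subset U$ is a split of $U$ and has $|a|\le2|U|/q_U$.

Suppose that a small node has $\mu_a=(B^Vz^V)_a\ge\Lambda$, where $V$ does not depend on the pilot. By Proposition 1(a) and (d),
$$\mathbb E\big((B'^Vz^V)_a-\mu_a\big)^2\le18\nu\sum_b(z^V_b)^2B^V_{ab}\le18\nu\mu_a .$$
Call the node *good* if $(B'^Vz^V)_a\ge3\Lambda/4$. It fails to be good with probability at most $288\nu/\Lambda\le1/200$. By Markov's inequality, with conditional probability at least $1/2$, at most $q/100$ such nodes fail to be good. We then call the round *favorable*.

We show below that a favorable round links at least $q/8$ nodes, and so reduces $q$ by at least $q/16$. Among $100L$ rounds, at least $11L$ are favorable, except with probability $e^{-30L}\le\eta/2$. (Rounds after completion or after a failure count as favorable.) Since $p(15/16)^{11L}<1$, exact recovery follows.

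*Progress of Algorithm 1.* By (5) and (6), every small node $a\subset U$ has $(B^Uz^U)_a\ge\Lambda$. Moreover,
$$\Lambda q/3\le\sum_{a\text{ small}}I_U(a,U\setminus a)\le9\|f\|^2\le18\sigma^2,$$
so $qJ\le N$.

For a configuration of size $j$, the matrices that define $s(D)$ have total squared Frobenius norm at most $j$. Each part of the test batch has size at least $N/(2jJ)$. By (8) and the median bound,
$$|\hat s(D)-s(D)|\le2\tau j\sqrt{2J}\le\Lambda j/32 .$$

Consider the configuration whose sets $T_i$ are the node sets of the unfinished groups and whose set $R$ consists of the good small nodes. In a favorable round $|R|\ge q/4$, so this is a configuration of size $q$. Every $D\subseteq R$ with $|D|\ge q/8$ has $s(D)\ge3\Lambda q/32$, so the configuration is accepted. The configuration chosen by the algorithm therefore has size $j\ge q$.

In the chosen configuration, let $D$ be the set of rows that Link does not delete. By Proposition 2,
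$$s(D)\le\sum_i\sqrt{|D\cap T_i|}\ \Lambda_0\sqrt{2|T_i|}\le\sqrt2\,\Lambda_0j<\Lambda j/32 .$$
Thus $\hat s(D)<\Lambda j/16$, and acceptance forces $|D|<j/8$. Since $|R|\ge j/4$, at least $j/8\ge q/8$ nodes are linked.

*Progress of Algorithm 2.* Nodes outside $R_0$ are already linked. For a small node $a\in R_0$ in a group $U$,
$$I_{[p]}(a,U\setminus a)\le4C_1\nu\sqrt{|a|}\sum_{b\subset U}\sqrt{|b|}\le4C_1\nu\sqrt{2|U|/q_U}\,\sqrt{q_U|U|}<\Lambda|U| .$$
Condition (7) then forces $I_{[p]}(a,U\setminus a)\ge\Lambda\sqrt{p|a|}$, that is, $(Bz)_a\ge\Lambda$.

The medians that define $R$ are within $2\tau$ of $(B'z)_a$. Hence $R$ contains all good small nodes of $R_0$. It contains no finished node, because the row of $B'$ for such a node is zero. In particular $|R|\le q$.

Let $R'$ be the set of rows that are deleted in none of the calls to Link. Since $|T_m|\le p/m$, Proposition 2 gives
$$\|B'_{R',T_m}\|_{\rm op}\le\Lambda_0\sqrt{q+p/m}.$$
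Let $z^\circ$ equal $z$ on unfinished nodes and zero elsewhere. Then $B'z=B'z^\circ$ and $\|z^\circ_{T_m}\|^2\le\min\{1,2mq/p\}$. There are at most $L$ values of $m$, so
$$\|(B'z)_{R'}\|\le\sum_m\Lambda_0\sqrt{(q+p/m)\min\{1,2mq/p\}}\le L\Lambda_0\sqrt{3q}.$$
For large $C_4$ we have $\Lambda\ge24L\Lambda_0$, so $R'$ contains at most $q/100$ good nodes. A favorable round therefore links at least $q/3-q/50\ge q/8$ nodes.

*Running time of Algorithm 2.* We have
$$\sum_wc^{ab}_wk_w=\frac1{\sqrt{|a||b|}}\sum_{i\in a,\,j\in b}k_ik_j\prod_{l\ne i,j}(1+\gamma_{[p]}k_l).$$
For one pair of observations, running products evaluate all of these in $O(p^2)$ operations. At most $n^2$ pairs of observations are used. The calls to Link need $O(L^6)$ products of matrices with at most $p$ rows and columns. $\square$

### Proof of Theorem 3

Put $t=r-m$ and $\theta=\sqrt{\alpha^dr^{d-1}}/n$, so that $\theta\le1/r$. Define
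$$f_0=\sum_{V\in\{S_0,S_1\},\ |V|\ge2}\binom{|V|}2^{-1/2}\sum_{\{i,j\}\subseteq V}\phi_1(x_i)\phi_1(x_j).$$
Let $\psi_1,\dots,\psi_D$ be all products of basis functions in one variable of $S_0$ and $d-1$ variables of $S_1$. Thus $D=\alpha^dm\binom t{d-1}$. Set
$$v=\frac{\sqrt D}{10n}\le\frac1{10},\qquad h=\sqrt{v/D}\,\sum_l\xi_l\psi_l,$$
with independent standard normal $\xi_l$. Note that $v\ge c_d\theta\sqrt m$. The null model has regression function $f_0$ and error variance $1+v$. The alternatives have regression function $f_0+h$ and error variance $1$.

*The two hypotheses are close.* Subtract $f_0$ from the responses and condition on the design. The null law is $N(0,(1+v)I)$. The mixture of alternatives is $N(0,I+v\Sigma)$, where
$$\Sigma_{ii'}=D^{-1}\sum_l\psi_l(\boldsymbol X^i)\psi_l(\boldsymbol X^{i'}).$$
Since $\sum_l\phi_l^2\equiv\alpha$, we have $\Sigma_{ii}=1$. Orthonormality gives $\mathbb E\Sigma_{ii'}^2=1/D$ for $i\ne i'$.

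The eigenvalues $x$ of $v(\Sigma-I)/(1+v)$ are at least $-1/2$, so they satisfy $x-\log(1+x)\le x^2$. The Kullback–Leibler divergence of the mixture from the null is therefore at most $v^2n^2/(2D)=1/200$. By Pinsker's inequality, the total variation distance is at most $0.05$.

Now condition the prior on two events: at least $3D/4$ coefficients have $|\xi_l|\ge0.01$, and $\int e^{h^2}\le25$. By Markov's inequality, they fail with probabilities at most $0.032$ and $0.045$. For the second bound we used that $h(\boldsymbol x)\sim N(0,v)$ for each $\boldsymbol x$. The total variation distance remains below $0.13$. The second event and the Hanson–Wright inequality make all the models regular.

*The costs of the splits.* For $S\subseteq S_0\cup S_1$, put $x=|S\cap S_0|/m$ and $y=|S\cap S_1|/t$. The terms of $f_0$ separated by $S$ have total squared norm at least

$$\min\{x,1-x\}+\min\{y,1-y\}. \tag{9}$$

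Under the null, every split therefore has cost at least $|S|/r\ge\theta\sqrt{|S|}$. Under an alternative, let $0<|S|\le r/2$. Expression (9) is at least $1/r$ unless $S\in\{S_0,S_1\}$. Since $x$ and $y$ cannot both exceed $3/4$, there are three cases.

- If $x$ or $y$ lies in $[1/4,3/4]$, then $\Delta(S)\ge1/4\ge\theta\sqrt{|S|}/4$.
- If both are below $1/4$, then $\Delta(S)\ge|S|/r\ge\theta\sqrt{|S|}$.
- If one is below $1/4$ and the other is above $3/4$, then $S$ separates at least half of the $\psi_l$. At least $D/4$ of these have $|\xi_l|\ge0.01$, so $h$ contributes at least $c_d\theta\sqrt m$. Put $b=\min\{|S\cap S_1|,|S_1\setminus S|\}$. By (9), $f_0$ contributes at least $\theta b$. Since $|S|\le r/2$, we have $|S|\le m+b$. Hence $\Delta(S)\ge c_d\theta\sqrt{|S|}$.

All of these costs are positive, which proves (i) as well as (ii). The two hypotheses have different intrinsic structures, so some model has error probability at least $(1-0.13)/2>0.4$. $\square$

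### Proof of Theorem 4

Replace each vertex by a block of $m$ variables, and let $\omega=\varepsilon/(C'm\log p)$ for a large absolute constant $C'$. Let $P_0=N(0,I_{m^2})$. Let $P_1$ be the law obtained by adding $\sqrt\omega$ times a vector of independent uniform signs. The likelihood ratio is
$$\ell(z)=\prod_ie^{-\omega/2}\cosh(\sqrt\omega z_i),\qquad \mathbb E_0(\ell-1)^2=\cosh(\omega)^{m^2}-1\le\varepsilon^2 .$$

*From signs to Gaussian vectors.* We have $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ and $\log\cosh x\ge0$. Under $P_0$, $\log\ell$ is therefore a sum of $m^2$ independent terms with means in $[-\omega^2/4,0]$ and sub-exponential norms $O(\omega)$. By Bernstein's inequality, $|\log\ell|\le C\omega m\log p\le\varepsilon/4$ with probability at least $1-p^{-8}$.

Let $\Omega=\{|\ell-1|\le\varepsilon/2\}$ and $\psi=(\ell-1)\mathbf 1_\Omega/\varepsilon$. Then $|\psi|\le1/2$. By Cauchy–Schwarz,
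$$\mathbb E_0|\ell-1|\mathbf 1_{\Omega^c}\le\varepsilon p^{-4},\qquad|\mathbb E_0\psi|\le p^{-4}.$$

Given the sign $s$ of a pair of vertices, draw a vector with density proportional to $1+s\psi$ relative to $P_0$. Rejection sampling does this in $O(1)$ expected trials. The resulting law is within $O(p^{-4})$ of $P_0$ if $\mathbb Es=0$, and within $O(p^{-4})$ of $P_1$ if $\mathbb Es=\varepsilon$.

Do this for all pairs of vertices. Up to total variation $O(p^{-2})$, we obtain a vector $W\sim N(\mu,I)$ indexed by the pairs of variables in distinct blocks. Here $\mu_{ij}=\pm\sqrt\omega$ with independent signs within a class, and $\mu_{ij}=0$ across classes.

*From Gaussian vectors to regression.* Draw $n$ uniform design points. Let $\Phi$ have columns $\phi_1(X_i)\phi_1(X_j)$, indexed like $W$. Its rows are isotropic with squared length at most $2p^2$. By the matrix Chernoff bound, $\|\Phi\|_{\rm op}^2\le2n$ except with probability $p^{-2}$.

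Let $f_0=p^{-1/2}\sum\phi_1(x_i)\phi_1(x_j)$, where the sum is over the edges of a fixed path through each block. When $\|\Phi\|_{\rm op}^2\le2n$, output the responses
$$f_0(\boldsymbol X)+\frac{\Phi W}{\sqrt{2n}}+W',\qquad W'\sim N\Big(0,\ I-\frac{\Phi\Phi^\top}{2n}\Big).$$
Given $\mu$, this is a regression sample with standard normal errors and
$$f=f_0+(2n)^{-1/2}\sum\mu_{ij}\phi_1(x_i)\phi_1(x_j).$$
The squared coefficients sum to at most $2$, so the model is regular. Its groups are the enlarged classes, of size $r=km$.

A split that cuts a block has $n\Delta(S)\ge n/p\ge r$. A split that is a union of blocks has
$$n\Delta(S)=\frac{\omega|S|(r-|S|)}2\ge\frac{\varepsilon r}{4C'\log p}\cdot\frac{|S|}m .$$
Finally, $\varepsilon r=\zeta\min\{r,\sqrt{pm}\}$, and for $|S|\ge m$ we have $(|S|/m)\min\{r,\sqrt{pm}\}\ge\min\{r,\sqrt{p|S|}\}$. $\square$

**Lemma 1.** *Consider a screen of $e(c)=e_w$ at scale $\beta=\alpha^{|w|/2}$, or of $e(c)=B_{ab}$ at scale $\beta=\alpha$, using $J'$ copies. Put $v=\sigma^2\beta/n'$. If $C_1$ is large enough, then with probability at least $1-e^{-J'/8}$ the screen does not fire when $e(c)=0$, and it fires when $e(c)>4C_1v$.*

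*Proof.* In both cases $\sum c_w^2e_w\le9e(c)$ and $\sum c_w^2\alpha^{|w|}\le C\beta^2$. This is immediate in the first case and follows from Proposition 1(d) in the second. Integrating the tail bound in Proposition 1(c) and applying parts (a) and (b) gives
$$\mathbb E(\hat e(c)-e(c))^2\le C\big(v\,e(c)+v^2\big).$$
With the stated probability, the median differs from $e(c)$ by at most
$$2\sqrt{C(v\,e(c)+v^2)}\le e(c)/2+C_1v .$$
Both assertions follow. $\square$
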